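# Max-min Fairness Rate Control with Unknown Increasing Link Rate Functions: Algorithm and Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cai, Tan and Low proved that a normalized fixed-point iteration solves the weighted max-min rate and power control problem geometrically fast, under smoothness and growth conditions on the link rate function. What can be done when the rate functions are unknown and are merely continuous and strictly increasing? We give a randomized algorithm that needs no tuning and only compares measured link rates. It converges almost surely to an optimal solution, and does so geometrically fast whenever the interference is linear with positive cross gains. Its operating points are feasible, but its probes may use up to twice the peak power of each link. For monotone subhomogeneous interference, it reaches accuracy $\varepsilon$, measured as a margin on the powers, in $O(\kappa\log^2(L\kappa/\varepsilon))$ expected rounds, whatever the rate functions. Here $L$ is the number of links and $\kappa$ bounds the ratio of interference plus noise to noise. We also construct networks of this class, with nonlinear interference, on which every algorithm needs $\Omega(\kappa\log^2(1/\varepsilon))$ rounds.

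**Index Terms**—Max-min fairness, power control, interference functions, nonlinear Perron-Frobenius theory, query complexity.

## I. INTRODUCTION

The rate of a wireless link depends on its signal-to-interference-plus-noise ratio (SINR) through the modulation, the code and the receiver. This dependence can be steep near a decoding threshold and nearly flat at saturation. It also varies between links and may not be available as a formula. A fair rate control scheme should therefore assume little about it.

Cai, Tan and Low [1] reduced joint max-min flow rate and power control to maximizing $\min_l c_l(\mathbf p)/w_l$, where $c_l=C(\mathsf{SINR}_l)$ is the rate of link $l$ and $w_l$ is its weighted load. They analyzed the iteration
$$p_l\leftarrow \frac{w_l\,p_l}{c_l(\mathbf p)},\qquad\text{followed by normalization.}\tag{1}$$
Their Theorem 1 gives geometric convergence for linear interference with positive cross gains, when $C$ is smooth and $x/C(x)$ is nondecreasing and concave. Their Theorem 5 drops concavity for three or more links, but still needs $x/C(x)$ to be nondecreasing. Without that condition, (1) can fail to converge (Section IV).

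The fixed-point approach appears earlier in [2]. It has since been extended to more general utilities and constraints [3], [4], to joint beamforming [5] and to ergodic rates [6]. Geometric convergence for positive concave maps is studied in [7]. These results require the iterated map to be monotone, concave or contractive in a suitable sense. The other standard approach is bisection on the common rate, with Yates' iteration [8] as the feasibility test. It uses the inverses of the rate functions, and the accuracy it gains per step depends on their shape. We know of no earlier method that works from measured rates and converges geometrically for all continuous increasing rate functions.

We prove three results.

1. We remove the smoothness, growth and concavity conditions from the geometric convergence theorem of [1], using a different, randomized algorithm (Theorem 1). Like (1), it needs neither the channel gains, nor a formula for the rates, nor any tuning. Unlike (1), it makes probes that may violate the power constraints.
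2. For monotone subhomogeneous interference, we bound the expected number of rounds to accuracy $\varepsilon$ by $O(\kappa\log^2(L\kappa/\varepsilon))$, uniformly over continuous strictly increasing rate functions (Theorem 2).
3. For the same class of interference, we prove a lower bound of $\Omega(\kappa\log^2(1/\varepsilon))$ against all randomized algorithms (Theorem 3). The two bounds match up to a constant factor when $\varepsilon\le\min\{10^{-7},1/\kappa\}$, $\kappa\ge4$ and the number of links may be polynomial in $1/\varepsilon$.

Several ingredients are borrowed. Fixed-step up-down power control, and its property of trapping each SINR near a target, come from [9], [10]. We choose thresholds by random pivoting [11], in a setting that resembles selection from sorted lists [12]. The added difficulty is that interference couples the lists and hides the position of each entry. The lower bound combines chains of hidden random vectors [13], [14] with a nested search like the one used for Tarski fixed points in [15].

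Section II sets up the model, and Section III presents the algorithms and theorems. Section IV gives an example and Section V concludes. The lower bound is proved in the Appendix.

Vector inequalities, logarithms and exponentials are taken entrywise. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_l$ for a coordinate vector, $t^+=\max\{t,0\}$, and $|A|$ for the length of an interval. The constant $c>0$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. SYSTEM MODEL

Let $\mathbf R$ be the routing matrix and $\boldsymbol\nu>\mathbf 0$ the vector of source weights. The problem in [1] is to maximize $\min_s r_s/\nu_s$ subject to $\mathbf{Rr}\le\mathbf c(\mathbf p)$ and $\mathbf{Dp}\le\bar{\mathbf p}$, where $\mathbf D\ge\mathbf 0$ has no zero column and $\bar{\mathbf p}>\mathbf 0$.

Put $w_l=(\mathbf R\boldsymbol\nu)_l$ and $\|\mathbf p\|=\max_i(\mathbf{Dp})_i/\bar p_i$. By [1, Section III-B], links with $w_l=0$ can be switched off, and it suffices to solve
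$$\text{maximize }\ U(\mathbf p)=\min_l u_l(\mathbf p)\quad\text{subject to }\ \|\mathbf p\|\le1,\tag{2}$$
where
$$u_l(\mathbf p)=\frac{C_l(\mathsf{SINR}_l(\mathbf p))}{w_l},\qquad \mathsf{SINR}_l(\mathbf p)=\frac{p_l}{I_l(\mathbf p)}.$$
The flow rates are then $\mathbf r=U(\mathbf p)\boldsymbol\nu$.

We suppose that $L\ge2$ links remain. We measure the power of each link in units of its peak power, so that $\|\mathbf e_l\|=1$. Feasible vectors then satisfy $\mathbf p\le\mathbf 1$, and $1\le\|\mathbf 1\|\le L$. Two assumptions hold throughout.

*Assumption 1:* Each $C_l$ is continuous and strictly increasing on $[0,\infty)$, with $C_l(0)=0$.

*Assumption 2:* Each $I_l$ is independent of $p_l$. There is a noise level $v_l>0$ such that, on positive vectors, $I_l-v_l$ is nonnegative, nondecreasing and subhomogeneous:
$$I_l(t\mathbf p)-v_l\le t\,(I_l(\mathbf p)-v_l)\qquad\text{for }t\ge1.$$
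The number $\kappa\ge2$ satisfies $I_l(2\cdot\mathbf 1)\le\kappa v_l$ for all $l$.

Assumption 2 covers the linear model $\mathbf I(\mathbf p)=\mathbf{Fp}+\mathbf v$ of [1]. It also covers finite minima of such functions, which arise from receiver selection.

In one *round*, the links transmit a probe $\mathbf 0<\mathbf p\le2\cdot\mathbf 1$, and each link measures $u_l(\mathbf p)$ exactly. A probe need not satisfy $\|\mathbf p\|\le1$. Our algorithm can evaluate the norm, but it is not given $C_l$, $I_l$, $\kappa$ or any SINR.

Since $C_l$ can be arbitrarily steep, we measure accuracy by a margin on the powers.

*Definition 1:* A feasible $\mathbf p$ is *$\varepsilon$-optimal* if $U(\mathbf p)\ge U(\mathbf q)$ for every $\mathbf q\ge\varepsilon\mathbf 1$ with $\|\mathbf q\|\le1-\varepsilon$.

In the linear model, replacing $\mathbf q$ by $(1+\kappa\varepsilon)\mathbf q+\varepsilon\mathbf 1$ lowers no SINR. An $\varepsilon$-optimal vector is therefore at least as good as the exact optimum for the budget $(1-(L+\kappa+1)\varepsilon)\bar{\mathbf p}$.

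## III. RATE AND POWER CONTROL BY COMPARISONS

### A. Balancing at a Fixed Threshold

We use the variables $\mathbf x=\log\mathbf p\le(\log2)\mathbf 1$ and write $u_l(\mathbf x)$ for $u_l(e^{\mathbf x})$. Define
$$T_l(\mathbf x)=\log I_l(e^{\mathbf x}),\qquad s_l(\mathbf x)=x_l-T_l(\mathbf x),\qquad g(\mathbf x)=\log\|e^{\mathbf x}\|.$$
Thus $s_l$ is the log-SINR. The function $g$ is nondecreasing, and $g(\mathbf x+t\mathbf 1)=g(\mathbf x)+t$.

Fix $h=1/10$. Each link has a rate floor $\phi_l>0$, which Algorithm 2 will set to a value that the link can attain. For a threshold $\tau\in[0,\infty]$, let $\gamma_l(\tau)$ be the log-SINR at which $u_l=\max\{\tau,\phi_l\}$, or $+\infty$ if there is none. Set
$$\Phi^\tau_l(\mathbf x)=\min\{3h,\ T_l(\mathbf x)+\gamma_l(\tau)\},\qquad \mathbf d^\tau(\mathbf x)=\mathbf x-\boldsymbol\Phi^\tau(\mathbf x).$$
Link $l$ is *satisfied* at $\mathbf x$ if $d_l^\tau(\mathbf x)\ge0$. Equivalently, $x_l\ge3h$ or $u_l(\mathbf x)\ge\max\{\tau,\phi_l\}$, which the link can check in one round.

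*Lemma 1:* For all $\mathbf x,\mathbf x'$ and $l$,
$$T_l(\mathbf x')-T_l(\mathbf x)\le(1-1/\kappa)\max_j(x'_j-x_j)^+,\tag{3}$$
and the same holds for $\Phi_l^\tau$. The map $\boldsymbol\Phi^\tau$ has a unique fixed point $\mathbf x^\tau$, which is continuous and nondecreasing in $\tau$. If $\mathbf d^\tau(\mathbf x)\ge\mathbf 0$ then $\mathbf x\ge\mathbf x^\tau$, and if $\mathbf d^\tau(\mathbf x)\le\mathbf 0$ then $\mathbf x\le\mathbf x^\tau$. Finally,
$$\|\mathbf x-\mathbf x^\tau\|_\infty\le\kappa\|\mathbf d^\tau(\mathbf x)\|_\infty.\tag{4}$$

*Proof of Lemma 1:* Let $\mathbf p'\le t\mathbf p$ with $t\ge1$, and put $\beta=1-v_l/I_l(\mathbf p')\le1-1/\kappa$. Assumption 2 gives $I_l(\mathbf p)-v_l\ge(I_l(\mathbf p')-v_l)/t$. By the weighted arithmetic-geometric mean inequality,
$$I_l(\mathbf p)/I_l(\mathbf p')\ge1-\beta+\beta/t\ge t^{-\beta}.$$
This proves (3), which passes to $\Phi_l^\tau$. So $\boldsymbol\Phi^\tau$ is a monotone contraction with factor $1-1/\kappa$, which gives the fixed point and (4). The order statements follow by iterating the map. Continuity follows from (4), because $\boldsymbol\Phi^\tau(\mathbf x)$ is continuous in $\tau$. ∎

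Write $G(\tau)=g(\mathbf x^\tau)$. The next procedure locates $\mathbf x^\tau$ without knowing $\kappa$.

**Algorithm 1 (Up-Down Balancing):** Given $\tau$, a starting point $\mathbf x\le h\mathbf 1$ and a step $\eta\le h$, repeat the following *phase*.

1) Probe $\mathbf x$. Each satisfied link lowers $x_l$ by $\eta$, and every other link raises $x_l$ by $\eta$. Repeat until every link has been both satisfied and unsatisfied during this phase.
2) Try $\delta=\eta,2\eta,4\eta,\ldots$, not exceeding $h$, until all links are satisfied at $\mathbf x+\delta\mathbf 1$ and none is satisfied at $\mathbf x-\delta\mathbf 1$. If this succeeds, *report* $(\mathbf x,\delta)$.
3) Halve $\eta$.

A link with $x_l\ge3h$ always moves down. Hence all these probes are at most $5h\mathbf 1<(\log2)\mathbf 1$.

*Lemma 2:* Let $\Delta$ be the initial value of $\|\mathbf d^\tau(\mathbf x)\|_\infty$ and $\eta_0$ the initial step.

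- The first phase takes $O(\kappa(1+\Delta/\eta_0))$ rounds, and each later phase takes $O(\kappa)$ rounds.
- At all times, $\|\mathbf d^\tau(\mathbf x)\|_\infty\le\max\{\Delta,2\eta_0\}$.
- Every phase with $4\kappa\eta\le h$ makes a report.
- Every report satisfies $\eta\le\delta\le4\kappa\eta$, $\|\mathbf x-\mathbf x^\tau\|_\infty\le\delta$ and $|g(\mathbf x)-G(\tau)|\le\delta$.

*Proof of Lemma 2:* By (3), one move changes $\Phi_l^\tau$ by at most $(1-1/\kappa)\eta$. So $d_l^\tau$ increases if it is negative and decreases otherwise, by an amount in $[\eta/\kappa,2\eta]$. The link therefore changes status within $\kappa|d_l^\tau|/\eta+1$ moves. From then on, $|d_l^\tau|\le2\eta$.

Step 1 thus ends with $\|\mathbf d^\tau\|_\infty\le2\eta$, which is four times the next step. A shift by $\delta\mathbf 1$ raises each $d_l^\tau$ by at least $\delta/\kappa$, and the opposite shift lowers it by at least as much. So step 2 succeeds once $\delta>2\kappa\eta$, and it uses $O(\log\kappa)$ rounds. For a report, Lemma 1 gives $\mathbf x-\delta\mathbf 1\le\mathbf x^\tau\le\mathbf x+\delta\mathbf 1$. ∎

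### B. Joint Flow Rate and Power Control

We keep a bracket $(\tau^-,\tau^+)$ around the desired threshold. Testing its midpoint need not help, since a flat rate function can compress a wide range of SINRs into a narrow range of rates. We instead draw a link and a log-SINR uniformly among those whose weighted rate lies in the bracket, and test that rate.

The algorithm has a tolerance $\xi\in[0,h]$. With $\xi=0$ it has no parameter and runs indefinitely.

**Algorithm 2 (Max-Min Fair Rate Control by Comparisons):**

Initialization:

- If $\xi=0$, take any $\mathbf y$ with $g(\mathbf y)<0$, and set $\phi_l=\min_ju_j(\mathbf y)$ for all $l$.
- If $\xi>0$, take $\mathbf y=\log(\xi/L)\mathbf 1$, and set $\phi_l=u_l(\mathbf y)$.
- Set $\tau^-=0$, $\tau^+=\infty$, $\eta_0=h$, and $z_l=-\infty$ for all $l$.

Stopping rule, checked first at every report: if $\delta\le\xi$ and $|g(\mathbf x)+2\xi|\le\xi$, output $e^{\mathbf x+\delta\mathbf 1}$ and stop.

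Repeat the following *pass*.

1) Run Algorithm 1 at $\tau^-$ from $(\mathbf y,\eta_0)$ until a report has $L\delta\le h$ and $u_l(\mathbf x+(L+1)\delta\mathbf 1)<\tau^+$ for some $l$. Set
$$\mathbf y\leftarrow\mathbf x+\delta\mathbf 1,\qquad\mathbf z\leftarrow\max\{\mathbf z,\mathbf x-\delta\mathbf 1\}.$$
Adopt the operating point $\mathbf p=e^{\mathbf y}/\|e^{\mathbf y}\|$, $\mathbf r=U(\mathbf p)\boldsymbol\nu$.
2) Probe $\mathbf y+t\mathbf 1$ for $t=\delta,2\delta,4\delta,\ldots$, not exceeding $h$, until all $u_l\ge\tau^+$. Let $M_l$ be the first $t$ at which $u_l\ge\tau^+$, or $\infty$ if there is none. Set
$$J_l=[z_l,\ \min\{3h,y_l+M_l\}],\qquad\eta_0\leftarrow\min\{h,\max_lM_l\}.$$
3) Draw $l$ with probability proportional to $|J_l|$, and draw $t$ uniformly from $J_l$. Probe $\mathbf z$ with its $l$th entry replaced by $t$. Repeat until $\max\{\tau^-,\phi_l\}<u_l<\tau^+$, and let $\tau$ be this value of $u_l$.
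4) Run Algorithm 1 at $\tau$ from $(\mathbf y,\eta_0)$ until a report has $|g(\mathbf x)+2\xi|>\delta$. Set $\tau^-\leftarrow\tau$ if $g(\mathbf x)<-2\xi$, and $\tau^+\leftarrow\tau$ otherwise.

Each link stores a bounded number of scalars. Initially $\mathbf x^0\le\mathbf y$, with equality if $\xi>0$, and $\mathbf x^\infty=3h\mathbf 1$. Together with Lemma 2, this gives the invariant
$$G(\tau^-)<-2\xi<G(\tau^+).\tag{5}$$
In particular, $\mathbf x^{\tau^-}\le\mathbf 0$.

For the analysis, put $B=\|\mathbf x^0\|_\infty$ and $W=\|\mathbf x^{\tau^+}-\mathbf x^{\tau^-}\|_\infty$. At the end of step 1, define
$$A_l=\big(\gamma_l(\tau^-),\ \min\{\gamma_l(\tau^+),\,3h-T_l(\mathbf z)\}\big),\qquad m=\sum_l|A_l|.$$
The *value* of a point $s\in A_l$ is $C_l(e^s)/w_l$.

*Lemma 3:* If a report in step 1 has $L\delta\le h$ and does not end the step, then $W\le2L\delta$.

*Lemma 4:* In every pass that completes step 1, with $\delta$ taken from the last report of that step, the following hold.

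(a) $L\delta\le\kappa m$ and $m\le L(B+1)$. If $m<3h$, then $A_l=(\gamma_l(\tau^-),\gamma_l(\tau^+))$ for all $l$, and $W\le\kappa m$.

(b) Let $Z$ be the fraction of the total length $m$ whose value is below the $\tau$ of step 3. Given the past, $Z$ is uniform on $(0,1)$. The next value of $m$ is at most $\max\{Z,1-Z\}\,m$.

(c) The number of trials in step 3 is geometric with mean $O(\kappa(B+1))$. Also, $\|\mathbf d^\tau(\mathbf y)\|_\infty=O((B+1)\eta_0)$ for all $\tau\in[\tau^-,\tau^+]$.

(d) If $m\le h/(2\kappa)$, the two bounds in (c) improve to $5\kappa$ and $2\eta_0$, and $m/(3L)\le\eta_0\le3\kappa m$.

*Proof of Lemma 3:* We have $\mathbf x+\delta\mathbf 1\le\mathbf x^{\tau^-}+2\delta\mathbf 1\le h\mathbf 1$. All links are satisfied at this point, so they all meet their floors there. Raising all powers by a common factor raises every SINR. Hence all links are satisfied for $\tau^+$ at $\mathbf x+(L+1)\delta\mathbf 1$. By Lemmas 1 and 2, $W\le(L+2)\delta\le2L\delta$. ∎

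*Proof of Lemma 4:* The vector $\mathbf z$ is a maximum of vectors at which $\mathbf d^{\tau^-}\le\mathbf 0$. By monotonicity, $\mathbf d^{\tau^-}(\mathbf z)\le\mathbf 0$ as well. Thus $s_l(\mathbf z)\le\gamma_l(\tau^-)$, and
$$\mathbf y-2\delta\mathbf 1\le\mathbf z\le\mathbf x^{\tau^-}\le\mathbf y\le h\mathbf 1.$$
Since $\mathbf y\ge\mathbf x^0$, we also have $|J_l|\le B+1$.

The function $T_l$ does not depend on $x_l$. A trial in step 3 therefore gives link $l$ a log-SINR that is uniform on $J_l-T_l(\mathbf z)$. This interval starts at $s_l(\mathbf z)\le\gamma_l(\tau^-)$. If $M_l$ is finite, then
$$y_l+M_l-T_l(\mathbf z)\ge s_l(\mathbf y+M_l\mathbf 1)\ge\gamma_l(\tau^+).$$
So the interval contains $A_l$, and up to endpoints the trial is accepted exactly on $A_l$. It follows that $m\le\sum_l|J_l|\le L(B+1)$. A trial succeeds with probability $m/\sum_l|J_l|$, and the accepted point is uniform on the disjoint union of the $A_l$.

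The values have no atoms, by Assumption 1, so $Z$ is uniform. Step 4 discards the points on one side of $\tau$, and $\mathbf z$ never decreases. This proves (b).

Next, suppose that $0<t\le h$ and $u_l(\mathbf y+t\mathbf 1)<\tau^+$. Then $A_l$ contains the interval $(s_l(\mathbf y),s_l(\mathbf y+t\mathbf 1))$. By (3),
$$t\le\kappa|A_l|.\tag{6}$$
The exit condition of step 1 now gives $L\delta\le\kappa m$. Moreover,
$$3h-T_l(\mathbf z)\ge3h-T_l(\mathbf x^{\tau^-})=3h-x_l^{\tau^-}+\gamma_l(\tau^-)\ge3h+\gamma_l(\tau^-).$$
So if $m<3h$, every $A_l$ ends at $\gamma_l(\tau^+)$. Then $\|\mathbf d^{\tau^+}(\mathbf x^{\tau^-})\|_\infty\le m$, and (4) gives $W\le\kappa m$. This proves (a).

By (6), a finite $M_l$ is at most $\delta+2\kappa|A_l|$, while $M_l=\infty$ implies $\kappa|A_l|>h/2$. The links with finite $M_l$ contribute at most $3L\delta+2\kappa m\le5\kappa m$ to $\sum_l|J_l|$. The others contribute at most $20(B+1)\kappa m$. For $\tau\in[\tau^-,\tau^+]$, monotonicity gives
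$$-\min\{M_l,B+1\}\le d_l^{\tau^+}(\mathbf y)\le d_l^\tau(\mathbf y)\le d_l^{\tau^-}(\mathbf y)\le2\delta.$$
Since $\delta\le\eta_0$, this proves (c).

If $m\le h/(2\kappa)$, all $M_l$ are finite. Then $\eta_0=\max_lM_l\le3\kappa m$ and $m\le\sum_l|J_l|\le3L\eta_0$, and (d) follows. ∎

Let $\mathbf p(k)$ and $\mathbf r(k)$ denote the operating point in force after $k$ rounds.

*Theorem 1:* Run Algorithm 2 with $\xi=0$. Almost surely, $(\mathbf p(k),\mathbf r(k))$ converges to an optimal solution $(\mathbf p_*,\mathbf r_*)$. Suppose further that one of the following holds.

(i) The interference is linear with $F_{lj}>0$ for $l\ne j$. In this case, put $\chi=\max_{l\ne j}I_l(\mathbf p_*)/(F_{lj}p_{*j})$.

(ii) Near the optimal log-SINR of each link, the difference quotients of $s\mapsto\log C_l(e^s)$ lie in $[\alpha,\beta]$, where $\alpha>0$. In this case, put $\chi=\beta/\alpha$.

Then, almost surely, for all sufficiently large $k$,
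$$\|\log\mathbf p(k)-\log\mathbf p_*\|_\infty\le\exp\Big(-\frac{ck}{\kappa\log(L\kappa\chi)}\Big).$$
The probe of round $k$ satisfies the same bound.

*Remark 1:* Case (i) is the network model of [1], with no condition on the rate functions beyond Assumption 1. There the convergence rate depends on them only through $\mathbf p_*$. The round from which the bound holds is random, and may depend on the rate functions.

*Proof of Theorem 1:* We first identify the optimum. Let $\phi$ be the common floor. Suppose that $\phi\le\tau<\tau'$ and $G(\tau)\le0$. Then $\mathbf x^\tau\le\mathbf 0$ and $\gamma_l(\tau)<\gamma_l(\tau')$, so $\mathbf x^\tau<\mathbf x^{\tau'}$ in every entry and $G(\tau)<G(\tau')$. By continuity and (5), $G$ has a unique zero $\tau_*$, and $\tau_*>\phi$.

Put $\mathbf x_*=\mathbf x^{\tau_*}$ and $\mathbf p_*=e^{\mathbf x_*}$. Then $\|\mathbf p_*\|=1$ and $u_l(\mathbf p_*)=\tau_*$ for all $l$. If $\mathbf q$ is feasible and $U(\mathbf q)=\tau\ge\phi$, Lemma 1 gives $\mathbf x^\tau\le\log\mathbf q$. Hence $G(\tau)\le0$ and $\tau\le\tau_*$, so $\mathbf p_*$ is optimal.

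Every pass ends almost surely. Step 1 ends by Lemma 3, because $W>0$. Step 3 ends because $m>0$. Step 4 ends because $\tau\ne\tau_*$ almost surely.

Let $m_j$ be the value of $m$ in pass $j$. By Lemma 4(a) and (b),
$$\mathbb E\,m_j\le(3/4)^{j-1}L(B+1).\tag{7}$$
By Markov's inequality and the Borel-Cantelli lemma, $m_j\le(4/5)^j$ for all large $j$, almost surely.

From now on, consider only passes with $m_j\le h/(2\kappa)$. By Lemma 4(a), $\|\mathbf y-\mathbf x_*\|_\infty\le\max\{2\delta,W\}\le\kappa m_j$, and normalization at most doubles this error. So $\mathbf p(k)\to\mathbf p_*$, and $\mathbf r(k)\to\tau_*\boldsymbol\nu$ by continuity. By Lemma 2, Lemma 4(d) and (4), every probe up to the end of the next step 1 is within $O(L\kappa^2m_j)$ of $\mathbf x_*$.

It remains to count rounds. Let $\tau$ be the threshold drawn in pass $j$, and $Z_j$ the fraction in Lemma 4(b). Let $Z_j^*$ be the fraction of the length $m_j$ with value below $\tau_*$. Then
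$$\Gamma:=\max_l|\gamma_l(\tau)-\gamma_l(\tau_*)|\ge|Z_j-Z_j^*|\,m_j/L.$$
Since $W\le h/2$, the cap $3h$ is inactive throughout the bracket. Therefore
$$x_l^\tau-x_{*l}=[\gamma_l(\tau)-\gamma_l(\tau_*)]+[T_l(\mathbf x^\tau)-T_l(\mathbf x_*)].\tag{8}$$
Both terms on the right are nonnegative if $\tau>\tau_*$, and nonpositive otherwise.

In case (i), let link $i$ attain $\Gamma$, so that $|x_i^\tau-x_{*i}|\ge\Gamma$. Within distance 1 of $\mathbf x_*$, we have
$$\partial T_l/\partial x_i=F_{li}p_i/I_l(\mathbf p)\ge1/(8\chi)\qquad(l\ne i).$$
In case (ii), once $m_j$ is small enough, the first term of (8) has magnitude at least $\Gamma/\chi$ for every $l$. In either case, all entries of $\mathbf x^\tau-\mathbf x_*$ have the same sign and magnitude at least $\Gamma/(8\chi)$. Hence $|G(\tau)|\ge\Gamma/(8\chi)$.

Step 4 ends at the latest when a report has $2\delta<|G(\tau)|$. The new bracket has $W\ge\Gamma$ by (8). By Lemma 3, the next step 1 ends at the latest when $2L\delta<\Gamma$. Both runs start with $\eta_0\le3\kappa m_j$, so each has
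$$O\big(\log(L\kappa\chi)+\log(1/|Z_j-Z_j^*|)\big)$$
phases, each of $O(\kappa)$ rounds.

In the next step 2, $t$ starts no lower than the last step size used, and ends no higher than $3\kappa m_j\le9L\kappa\eta_0$. The length of that step therefore exceeds the number of phases by at most $O(\log(L\kappa))$. Step 3 has a geometric length with mean at most $5\kappa$.

Given the past, $Z_j^*$ is fixed and $Z_j$ is uniform. So $\log(1/|Z_j-Z_j^*|)$ has conditional mean and variance bounded by absolute constants. By the strong law for martingale differences with bounded variances, the first $j$ passes take $O(j\kappa\log(L\kappa\chi))$ rounds for all large $j$, almost surely. Combining this with $m_j\le(4/5)^j$ proves the theorem. ∎

### C. Worst-Case Number of Rounds

A positive tolerance gives a bound that needs neither (i) nor (ii), and that does not depend on the rate functions.

*Theorem 2:* For $0<\xi\le1/10$, Algorithm 2 stops after $O(\kappa\log^2(L\kappa/\xi))$ rounds in expectation. Its output is always $2\kappa\xi$-optimal.

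*Proof of Theorem 2:* Suppose that the stopping rule fires during a run at threshold $\tau$. Then $g(\mathbf x+\delta\mathbf 1)\le0$ and $G(\tau)\ge-4\xi$. The output is feasible, hence below the cap, and all links are satisfied there. Its objective value is therefore at least $\tau$.

Let $\mathbf q\ge2\kappa\xi\mathbf 1$ and $\|\mathbf q\|\le1-2\kappa\xi$. Then $\mathsf{SINR}_l(\mathbf q)\ge2\xi/v_l$, which exceeds the SINR at the initial point. So $u_l(\mathbf q)\ge\phi_l$. If $U(\mathbf q)\ge\tau$, Lemma 1 would give $G(\tau)\le\log(1-2\kappa\xi)<-4\xi$, a contradiction. This proves the optimality claim.

Here $B=\log(L/\xi)$. In step 4, a report with $\delta\le\xi$ either ends the step or triggers the stopping rule. In step 1, the same is true of a report with $\delta\le\xi/(3L)$. Indeed, if it does not end the step, then (5) and Lemma 3 give
$$|g(\mathbf x)+2\xi|\le W+\delta\le\xi.$$
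So every run of Algorithm 1 has $O(\log(L\kappa/\xi))$ phases. Every step size is $\Omega(\xi/(L\kappa))$, because each new $\eta_0$ is at least the preceding $\delta$. Thus step 2 takes $O(\log(L\kappa/\xi))$ rounds. By Lemmas 2 and 4(c), each pass has conditional expected length $O(\kappa\log(L\kappa/\xi))$.

If step 1 ended with $m\le\xi/(2\kappa)$, Lemma 4(a) would give $\delta\le\xi/4$ and $W\le\xi/2$. The stopping rule would then have fired. So every completed step 1 has $m>\xi/(2\kappa)$. The bound (7) remains valid if we set $m_j=0$ after stopping. By Markov's inequality, the expected number of passes is $O(\log(L\kappa/\xi))$. ∎

Taking $\xi=\min\{h,\varepsilon/(2\kappa)\}$ gives an $\varepsilon$-optimal vector in $O(\kappa\log^2(L\kappa/\varepsilon))$ expected rounds. The next theorem shows that the square cannot be removed under Assumption 2, even with much more information.

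*Theorem 3:* Let $\kappa\ge4$ and $0<\varepsilon\le10^{-7}$. There is a family of networks satisfying Assumptions 1 and 2, with $L=O(\kappa^3\log^3(\kappa/\varepsilon))$ links, individual power constraints and a common concave rate function, whose members differ only in $\mathbf I$ and for which the following holds.

Suppose that a randomized algorithm knows the family, evaluates $\mathbf I$ exactly at no more than $Q$ positive vectors of its choice, and returns an $\varepsilon$-optimal vector with probability at least $1/2$ on each member. Then $Q\ge c\,\kappa\log^2(1/\varepsilon)$.

*Remark 2:* By Markov's inequality, the same order of growth applies to the expected number of rounds of an algorithm that is always correct. When also $\varepsilon\le1/\kappa$, these networks have $\log(L\kappa/\varepsilon)=O(\log(1/\varepsilon))$, so Theorem 2 is tight on them up to a constant factor. Their interference is nonlinear, and we claim no lower bound for the linear model.

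## IV. AN EXAMPLE

Take two links with equal weights, equal individual power limits and $C(x)=x^\alpha$. Let $I_1=fp_2+v$ and $I_2=fp_1+v$, with $f,v>0$. At the optimum, $\rho=\log(p_1/p_2)$ is zero. Iteration (1) maps
$$\rho\ \mapsto\ \rho-\alpha\log(\mathsf{SINR}_1/\mathsf{SINR}_2),$$
and the logarithm lies between $\rho$ and $2\rho$.

For $\alpha\ge2$, $|\rho|$ never decreases, so (1) fails from every unbalanced start. For $\alpha<1/2$, each round retains at least a fraction $1-2\alpha$ of $|\rho|$. So (1) becomes arbitrarily slow as $\alpha\to0$.

Algorithm 2 only compares rates, so the distribution of its probes is the same for every $\alpha$. By Theorem 1(ii) with $\chi=1$, it asymptotically needs $O(\kappa\log\kappa)$ rounds per halving of the error.

## V. CONCLUSIONS

With linear interference and positive cross gains, tuning-free max-min fair rate control can converge geometrically for all continuous strictly increasing rate functions, using only comparisons of measured rates. For monotone subhomogeneous interference, the worst-case number of rounds has order $\kappa\log^2(1/\varepsilon)$ in the range of Remark 2. Our upper bounds use randomization, exact measurements and probes outside the power budget. We do not know whether they can be attained with feasible probes alone.

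## APPENDIX

### A. Construction for Theorem 3

We hide the optimal power of one link at a leaf of a binary tree. Each node of the tree has a chain of random keys. A probe advances a chain by at most one key, and only if that link's power is near the node's interval. The next branch toward the hidden leaf stays concealed until the current chain is finished.

Set $q=\kappa/2$, $\theta=1-1/q$, and
$$n=\lfloor\tfrac15\log\tfrac1\varepsilon\rfloor,\qquad N=\lfloor\tfrac q{12}\log\tfrac1\varepsilon\rfloor,\qquad b=\lceil2q^2\log(40n^2N^2)\rceil.$$
Let $a=5^{-n}/10$, $a_i=a\theta^{2(i-1)}$ and $\bar a=a_{N+1}$. Then $n\ge3$ and $\theta\ge1/2$. Since $\theta\ge e^{-2/q}$, we have $\bar a\ge\varepsilon^{2/3}/10\ge16\varepsilon$. Write $\operatorname{med}$ for the median of three numbers, and $[t]_i=\operatorname{med}(-a_i,t,a_i)$.

*The tree.* The root is the interval $[0,1]$. The children of an interval are its second and fourth fifths, down to depth $n$. A node $\omega=[\ell_\omega,r_\omega]$ has the *zone* $[\ell_\omega-2a,r_\omega+2a]$. Zones at the same depth are disjoint, and zones along a path are nested. Let $o_\omega$ be the number of nodes of the same depth to the left of $\omega$, minus the number to its right.

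Choose a uniformly random path $\omega_1\supset\cdots\supset\omega_n$, and let $y_*$ be the midpoint of $\omega_n$. For each non-root node $\omega$ and each $i\le N$, choose an independent uniform key $\boldsymbol\sigma^{\omega,i}\in\{\pm1\}^b$.

*The links.* There is a *pointer* link with log-power $y$, and a *flag* link with log-power $x_{\rm f}$. There are also links $(d,i,k,\varsigma)$ for $1\le d\le n$, $1\le i\le N$, $1\le k\le b$ and $\varsigma=\pm1$. Thus $L=2+2nNb$, which is within the stated bound. Let $\mathbf x$ collect the log-powers other than $y$.

For a node $\omega$ of depth $d$ and $i\le N$, define
$$P_\pm^{\omega,i}=\frac1b\sum_k\big[x_{d,i,k,\pm\sigma_k^{\omega,i}}-o_\omega a_i\big]_i,\qquad \bar P^{\omega,i}=\frac{P_+^{\omega,i}+P_-^{\omega,i}}2.$$
The average $\bar P^{\omega,i}$ does not depend on the key. Put $\tilde Y_\pm^{\omega,1}=\pm a_1$ and
$$\tilde Y_\pm^{\omega,i+1}=\theta\operatorname{med}\big(P_\pm^{\omega,i}-a_i/q,\ \bar P^{\omega,i},\ P_\pm^{\omega,i}+a_i/q\big).\tag{9}$$
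For $i\le N+1$, let
$$Y_\pm^{\omega,i}=\operatorname{med}\big([\theta(y-r_\omega)]_i,\ \tilde Y_\pm^{\omega,i},\ [\theta(y-\ell_\omega)]_i\big).$$
Both $Y_\pm^{\omega,i}$ equal $-a_i$ when $y$ is to the left of the zone of $\omega$, and both equal $a_i$ when $y$ is to its right. Now set
$$H_{d,i,k,\varsigma}=\sum_{\omega\text{ of depth }d}Y^{\omega,i}_{\varsigma\sigma_k^{\omega,i}}.$$
For the flag, set $H_{\rm f}=f_1$, where
$$f_{n+1}=\theta(y-y_*),\qquad f_d=\operatorname{med}\big(Y_-^{\omega_d,N+1},\ f_{d+1},\ Y_+^{\omega_d,N+1}\big).\tag{10}$$

The pointer has interference 1 and weight 1. Every other link has $I_l=e^{1+H_l}$ and weight $1/e$. Each link carries one single-hop flow. Before units are normalized, the power constraints are $x_{\rm f}\le0$ for the flag, and log-power at most 1 for all other links. The rate function is $C(x)=\min\{x,x^\alpha\}$, with $\alpha=\bar a/(8q)$.

*Lemma 5:* These networks satisfy Assumptions 1 and 2.

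*Lemma 6:* Every $\varepsilon$-optimal vector has $y\in\omega_n$.

*Proof of Lemma 5:* Assumption 1 is clear, and no $H_l$ depends on $x_l$. Averages and medians preserve monotonicity and Lipschitz constants in the maximum norm. So each $Y_\pm^{\omega,i}$ and each $f_d$ is nondecreasing and $\theta$-Lipschitz in $(\mathbf x,y)$. Near any point, at most one term of the sum defining $H_{d,i,k,\varsigma}$ is nonconstant. Hence every $H_l$ has these two properties.

Also $|H_l|\le2^na\le1/10$. Take $v_l=e^{0.9}/q$, so that $qv_l\le I_l\le\kappa v_l$. For $t\ge1$,
$$I_l(t\mathbf p)\le t^\theta I_l(\mathbf p)\le tI_l(\mathbf p)-(t-1)I_l(\mathbf p)/q\le tI_l(\mathbf p)-(t-1)v_l,$$
which is the required subhomogeneity. For the pointer, take noise level 1. ∎

*Proof of Lemma 6:* The equations $\mathbf x=\mathbf H(\mathbf x,y)$ can be solved in order of increasing $i$, with the flag last. Their solution $\mathbf X(y)$ is nondecreasing in $y$. The same induction shows that $\mathbf x\ge\mathbf H(\mathbf x,y)$ implies $\mathbf x\ge\mathbf X(y)$.

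Suppose that $y\in[\ell_\omega+2a,r_\omega-2a]$. Induction on $i$ in (9) shows that $P_\pm^{\omega,i}=\pm a_i$ and $Y_\pm^{\omega,i}=\pm a_i$ at $\mathbf X(y)$. This applies to all of $\omega_1,\ldots,\omega_n$ when $|y-y_*|\le\bar a$. By (10),
$$X_{\rm f}(y)=\theta(y-y_*)\qquad\text{for }|y-y_*|\le\bar a.\tag{11}$$

For $t\in[0,1]$, our choice of rates and weights gives
$$U\ge e^{\alpha t}\iff y\ge t\ \text{ and }\ \mathbf x\ge\mathbf H(\mathbf x,y)+\alpha t\mathbf 1.\tag{12}$$
Take $t=y_*-\bar a/2$. The point $y=t$, $\mathbf x=\mathbf X(t)+q\alpha\mathbf 1$ satisfies (12), because $\mathbf H$ is $\theta$-Lipschitz. By (11), it has $x_{\rm f}\le-\bar a/8\le-2\varepsilon$. It also has $y\le4/5$ and $\|\mathbf x\|_\infty\le1/5$. So every link uses a fraction of its peak power between $\varepsilon$ and $1-\varepsilon$.

An $\varepsilon$-optimal vector must therefore satisfy (12) with this $t$. Hence $y\ge y_*-\bar a/2$ and $X_{\rm f}(y)\le x_{\rm f}\le0$. By (11) and monotonicity, $y\le y_*$. Thus $y\in\omega_n$. ∎

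### B. Counting the Probes

*Proof of Theorem 3:* Suppose that $Q\le nN$, since otherwise we are done. By averaging, we can fix the algorithm's random choices so that it succeeds with probability at least $1/2$ over the random network.

We compare the true answers with the following *ideal* answers. Consider a probe whose $y$ lies in the zone of $\omega$, and suppose that it is the $j$th such probe. The ideal answer replaces (9) by
$$\tilde Y_\pm^{\omega,i+1}=\theta\bar P^{\omega,i}\qquad\text{for all }i\ge j.$$
Among the keys of $\omega$, this answer depends only on those with $i\le j$. A probe outside the zone involves none of the keys of $\omega$.

In the ideal run, the $j$th probe in the zone is therefore chosen before any key $\boldsymbol\sigma^{\omega,i}$ with $i\ge j$ has been used. For such $i$, and given the past, $P_+^{\omega,i}-\bar P^{\omega,i}$ is an average of $b$ independent centered terms, each bounded by $a_i$. Hoeffding's inequality gives
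$$\Pr\big(|P_+^{\omega,i}-\bar P^{\omega,i}|>a_i/q\big)\le2e^{-b/(2q^2)}.$$
Outside this event, (9) agrees with its replacement. Each probe lies in at most $n$ zones, so there are at most $n^2N^2$ such events. The true and ideal runs thus coincide with probability at least $19/20$.

In the ideal run, say that a node *opens* at the $(N+1)$st probe in its zone. Until $\omega_d$ opens, we have $Y_+^{\omega_d,N+1}=Y_-^{\omega_d,N+1}$. By (10), the answers up to then do not depend on the path below $\omega_d$. This has two consequences.

First, the probability that $\omega_{n-2}$ never opens and the output nevertheless has $y\in\omega_n$ is at most $1/4$. By Lemma 6, $\omega_{n-2}$ opens with probability at least
$$\tfrac12-\tfrac1{20}-\tfrac14=\tfrac15.$$
Since the zones are nested, the same holds for each $\omega_d$ with $d\le n-2$.

Second, condition on the path down to $\omega_d$, on the event that $\omega_d$ opens, and on the first $N+1$ probes in its zone. The child $\omega_{d+1}$ is still uniform, and the two possible children have disjoint zones. In expectation, at least $(N+1)/2$ of those probes lie outside the zone of $\omega_{d+1}$.

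A probe lies in the zone of $\omega_d$ and outside that of $\omega_{d+1}$ for at most one $d$. Summing over $d\le n-2$, we obtain
$$Q\ge(n-2)\cdot\frac15\cdot\frac{N+1}2\ge c\,\kappa\log^2(1/\varepsilon).$$
∎
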